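# Unifying Gossip and All-Reduce: The Exact Trade-off Between Bits and Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip-based training replaces exact averaging with cheaper exchanges that preserve the network average and shrink the disagreement between replicas. We determine how much disagreement a given number of bits can remove. Suppose that $n$ workers hold high-dimensional Gaussian replicas with pairwise correlation $r^2$, and that each may send and receive $R$ bits per coordinate. Over all protocols, with any topology, any number of rounds and any coding, the best contraction factor of the consensus error converges, as $n\to\infty$, to
$$1-\frac{4^R-1}{(2^R+r)^2}.$$
We also solve the problem when each worker has its own upload and download budget, and we compute the exact optimum for 1-Peer gossip. The factor of two usually charged to All-Reduce turns out to be paid at high accuracy by every protocol, although a bandwidth straggler need not pay it. The main tool is a sharp inequality for two-party Gaussian protocols: the quantization noises of the two parties add, however long they interact.

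## 1 Introduction

When a model is trained across poorly connected machines, the number of bits exchanged at each synchronization limits the speed of training. Methods such as DiLoCo [2] synchronize rarely, but each synchronization is an All-Reduce, in which a worker transmits about two copies of the model.

Gossip settles for less. It keeps the average of the replicas fixed and multiplies the consensus error by a factor $\rho<1$. These two properties drive the standard convergence analyses [3]. Cagnasso, Belilovsky and Oyallon [1] combine gossip with local steps and an outer optimizer in GASLoC. Their timing model charges All-Reduce two transmissions and $k$-Peer gossip $k$ transmissions, and they argue that $k\le2$ random peers are the more efficient choice, especially when one worker has a slow link.

However, the two operations deliver different things. A 1-Peer round costs about half as much as an All-Reduce, and it removes about half of the consensus error. Either operation can also be compressed, repeated, or combined with momentum. A fair comparison needs the smallest $\rho$ that any protocol can reach with given bandwidths. The known general lower bounds for lossy averaging come from cuts, and they miss the known protocols by a factor of two in the number of bits [14]. This is precisely the factor at stake.

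In this work, we determine this smallest $\rho$ for large networks.

**Contributions.** **(a)** We characterize the optimal contraction for arbitrary per-worker upload and download budgets, with a lower bound that covers interactive and nonlinear protocols. **(b)** We give a six-step protocol that attains it. **(c)** We obtain a closed form for equal budgets and a water-filling rule for stragglers. **(d)** We find the exact optimum of 1-Peer gossip under arbitrary compression. **(e)** For every fixed $n$, we close the factor-of-two gap in the high-accuracy averaging problem of Su and El Gamal [14] on the complete graph, up to an additive constant.

## 2 Related Work

**Compressed gossip.** CHOCO-Gossip [4] preserves the average under compression. Moniqua [5] and the lattice scheme of Davies et al. [6] use the receiver's model as side information, as in Wyner–Ziv coding [25]. These works determine rates up to constant or logarithmic factors, as do Tyurin's time complexities under bandwidth constraints [8]. Our protocol combines Wyner–Ziv coding with an update resembling Elastic Averaging SGD [7].

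**Limits of All-Reduce and lossy averaging.** Ring All-Reduce is bandwidth-optimal when coordinates are not coded together [9]. Zhou and Sun [10] pose the problem with coding. Sun [11] shows that reduce-then-broadcast is optimal for exact secure summation, and [12] studies exact collectives on general networks. We claim nothing new about exact summation. Munim and Ramamoorthy [13] study coded approximate All-Reduce, counting real numbers rather than bits.

The closest work is that of Su and El Gamal [14]. For independent Gaussian inputs, they solve the two-node problem and give a cut-set bound within a factor of two of a centralized protocol on large stars. Yang, Grover and Kar [15] sharpen the bounds for aggregation along a tree. Our main problem has correlated inputs and requires the average to be preserved.

**Interactive source coding.** The sum of information costs in Lemma 1 is a version of the switched information cost of Braverman et al. [16], introduced for networks with a coordinator. Simulating a coordinator would lose a factor of two, which we avoid using Shearer's inequality [17].

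With a single message, Lemma 2 recovers Steinberg's Gaussian common-reconstruction bound [18]. Two-way coding goes back to Kaspi [19], and interaction can strictly help for other sources [20]. Hadar et al. [21] prove a bound for interactive Gaussian correlation estimation. Our proof uses the Bakry–Émery calculus [22], Villani's argument for the concavity of entropy power [23], and the forward and backward potentials of entropic interpolation [24]. To our knowledge, the resulting inequality is new.

## 3 Method

### 3.1 Synchronization with a bit budget

**Notation.** Worker $i$ holds $x_i\in\mathbb R^d$. We write $\bar x$ for the average and $\pi=I-\frac1n\mathbf 1\mathbf 1^\top$ for the projector onto disagreements. Information is measured in bits, and $\operatorname{avg}_i=\frac1n\sum_i$. We model replicas trained on homogeneous data, measured from a common reference point, as
$$x_i=\mu+z_i,\qquad \mu\sim\mathcal N(0,sI_d),\qquad z_i\sim\mathcal N(0,I_d),$$
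where $\mu,z_1,\dots,z_n$ are independent and $n\ge2$. The vector $\mu$ is the shared progress and $z_i$ is local noise. Put $r=\sqrt{s/(1+s)}\in(0,1)$. The limit $r\to1$ describes workers that have no useful common reference point.

**Protocols.** The workers share a random seed $\omega$, independent of the inputs, which also contains any private coins. The seed determines a finite schedule of messages, each with a sender, a receiver and a length. Each message, and each output $y_i\in\mathbb R^d$, is an arbitrary measurable function of $\omega$, the worker's input and the messages it has received. Worker $i$ sends at most $u_id$ bits and receives at most $v_id$ bits.

The *contraction* and the *drift* of a protocol are
$$\rho=\frac{\mathbb E\|\pi y\|^2}{(n-1)d},\qquad \eta=\frac nd\,\mathbb E\|\bar y-\bar x\|^2 .$$
Here $(n-1)d=\mathbb E\|\pi x\|^2$. The drift is measured against the noise $d/n$ already present in $\bar x$, and ordinary gossip has $\eta=0$. Let $\rho_n^\star$ be the infimum of $\limsup\rho$ over sequences of protocols with $d\to\infty$ and $\eta\to0$.

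**A finite-dimensional program.** Put $N(a)=1/(4^a-1)$, with $N(0)=\infty$ and $0\cdot\infty=0$. Define
$$Q(a,b,c,e)=(1-c)^2+s(c-e)^2+c^2N(a)+r^2e^2N(b).$$
Let $\Phi$ be the infimum of $\operatorname{avg}_iQ(a_i,b_i,c_i,e_i)$ subject to $\sum_ic_i=\sum_ie_i$ and
$$0\le a_i\le u_i,\qquad 0\le b_i\le v_i,\qquad \sum_i(a_i+b_i)\le\min\Big\{\sum_iu_i,\sum_iv_i\Big\}.\tag{1}$$
Taking $c=e=0$ shows that $\Phi\le1$.

**The protocol.** Fix a feasible point and put $\zeta=n^{-1/3}$. The coordinates are split into shards. On each shard, one worker $p$ collects and one worker $q$ distributes. These roles are assigned in proportion to spare bandwidth.

The basic operation is a *transfer* (Lemma 4). The sender rounds a vector, adding centered noise of variance $\theta$ per coordinate. If the receiver has a guess at squared distance $\Delta$ per coordinate, it learns the rounded vector from about $\frac12\log_2(1+\Delta/\theta)$ bits per coordinate.

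**Algorithm 1** (one shard; $i$ ranges over all workers)

| Step | Transfer | Vector | Noise | Receiver's guess | Result |
|---|---|---|---|---|---|
| 1 | $i\to p$ | $x_i$ | $1/\zeta$ | $x_p$ | $\tilde x_i$ |
| 2 | $p\to q$ | $\operatorname{avg}_i\tilde x_i$ | $\zeta^2$ | $x_q$ | $\hat\mu$ |
| 3 | $i\to p$ | $x_i$ | $N(a_i)$ | $\hat\mu$ | $U_i$ |
| 4 | $q\to i$ | $\hat\mu$ | $r^2N(b_i)$ | $r^2x_i$ | $W_i$ |
| 5 | $p\to q$ | $\sum_ic_iU_i$ | $1$ | $(\sum_ic_i)\hat\mu$ | $G$ |
| 6 | $q\to i$ | $L/n$, where $L=G-\sum_je_jW_j$ | $\zeta$ | $0$ | $L_i$ |

Worker $i$ outputs $y_i=x_i-c_iU_i+e_iW_i+L_i$. In addition, $p$ adds $\sum_ic_iU_i-G$ to its output, and $q$ adds $L-\sum_iL_i$. Step 3 is skipped for $i$ if $a_i=0$, and step 4 is skipped if $b_i=0$.

Steps 3 and 4 do the averaging, and the other steps have vanishing cost per worker. When all transfers are decoded correctly, $\bar y=\bar x$ exactly.

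### 3.2 Randomized peer-to-peer communication

A *1-Peer protocol* draws one uniformly random perfect matching, as in [1]. Matched workers may exchange any number of messages, and each pair preserves its own average up to vanishing drift.

**Proposition 1.** *Let $n$ be even and $u_i=v_i=R>0$. As $d\to\infty$, the optimal contraction of 1-Peer protocols is*
$$1-\frac{n}{2(n-1)}\cdot\frac{4^R-1}{4^R+r^2}.$$

The proof is in Appendix C. As $R\to\infty$, we recover the constant $n/(2(n-1))$ of [1, Proposition 1].

### 3.3 The optimal contraction

Our main result is proved in Appendix A.

**Proposition 2.** *(i) For all $n$, $d$ and budgets, every protocol satisfies*
$$\rho\ge\Phi-\frac1n-C_r\sqrt\eta,$$
*where $C_r$ depends only on $r$.*

*(ii) If all budgets lie in $[R_{\min},R_{\max}]\subset(0,\infty)$, then*
$$\Phi-\frac1n\le\rho_n^\star\le\Phi+Cn^{-1/3},$$
*where $C$ depends only on $r,R_{\min},R_{\max}$.*

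Appendix B solves the program in two cases.

**Proposition 3.** *(i) If $u_i=v_i=R$ for all $i$, then*
$$\Phi=1-\frac{4^R-1}{(2^R+r)^2}.$$

*(ii) If $u_i=v_i=R_i>0$, and $\ell$ solves $\sum_i\min\{R_i,\ell\}=\frac12\sum_iR_i$, then*
$$\lim_{r\to1}\Phi=\operatorname{avg}_i\frac{2}{4^{\min\{R_i,\ell\}}+1}.$$

For fixed $r$ and small $\rho$, part (i) requires $R=\log_2(2r/\rho)+o(1)$. To leading order, this is twice the $\frac12\log_2(1/\rho)$ bits needed to describe one replica to that accuracy. Thus no protocol avoids paying for both a reduction and a broadcast.

As $r\to1$, the trade-off becomes
$$\rho=\frac{2}{2^R+1}.$$
Algorithm 1 attains this value without any distributional assumption, given a bound on the distances $\|x_i-\bar x\|$ (end of Appendix A.2).

**Heterogeneous bandwidth.** In part (ii), a worker with $R_i<\ell$ spends its whole link on its own replica. The faster workers do the collecting and distributing. The factor of two therefore constrains only the total bandwidth, and a straggler does not pay it.

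**No global collective is needed.** With equal budgets and $k$ dividing $n$, run Algorithm 1 in disjoint groups of size $k$. Disagreement between groups is at most a fraction $1/k$ of the total. The contraction is therefore at most $\Phi+O(k^{-1/3})$, whatever $n$ is.

**Momentum and error feedback.** The lower bound also applies to methods with memory. Suppose that $x_i=o_i+\mu+z_i$, where the offsets $o_i$ and all stored states are independent of the fresh displacements $(\mu,z)$. Put the past into the seed and subtract $\bar o$ from every output. This gives a protocol for the inputs $\mu+z_i$ with the same consensus error and drift. Hence Proposition 2(i) bounds the error left after every such outer step.

**Very high accuracy.** Proposition 2 says nothing about errors below $1/n$. The next result covers that range and needs no assumption on drift. It is proved in Appendix D.

**Proposition 4.** *Let $0<\delta\le1$. Any protocol with*
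$$\operatorname{avg}_i\mathbb E\|y_i-\bar x\|^2\le\delta\,\frac{(n-1)d}{n^2}$$
*sends at least $(n-1)d\log_2(1/\delta)$ bits in total, on average over the seed. If $\mu$ is known to all workers, then $(n-1)d\,(\log_2(1/\delta)+2)$ bits suffice for large $d$.*

The case of known $\mu$ is the setting of [14], where the cut-set bound is $\frac{nd}2\log_2(1/\delta)$.

## 4 Numerical Values

The table evaluates Propositions 1 and 3(i) as $n\to\infty$.

| Bits $R$ | Optimum, $r\to0$ | Optimum, $r=\frac12$ | Optimum, $r\to1$ | Best 1-Peer, $r\to1$ |
|---|---|---|---|---|
| 1 | 0.250 | 0.520 | 0.667 | 0.700 |
| 2 | 0.063 | 0.259 | 0.400 | 0.559 |
| 4 | 0.0039 | 0.063 | 0.118 | 0.504 |
| 8 | 0.000015 | 0.0039 | 0.0078 | 0.500 |

Relative to the optimum, a 1-Peer round removes a fraction $(2^R+r)^2/(2(4^R+r^2))$ of the removable error. This fraction lies strictly between $\frac12$ and $1$. So 1-Peer gossip is nearly optimal when bits are very scarce and there is no common reference point, while larger budgets are better spent on aggregation. For $r\to1$, the contraction $\frac12$ of an uncompressed 1-Peer round is worth exactly $\log_23$ bits per coordinate.

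## 5 Conclusion

We determined the optimal trade-off between bandwidth and consensus error in large networks. The optimum is attained by compressed aggregation, hosted by the workers with spare bandwidth, and further interaction does not improve it.

The result concerns a synchronization step with Gaussian displacements and a schedule that does not depend on them. It does not count latency or decoding time, and it is not a convergence rate for training. The exact value for finite $n>2$ remains open, as does the optimal steady-state error over many outer steps.

## A Proof of Proposition 2

We first derive both bounds from four lemmas, which are stated and proved in Section A.3.

### A.1 Lower bound

Since $\Phi\le1$, we may assume $\rho,\eta\le1$. Let $\Pi$ be the list of all messages, and let $\Pi_i$ be those sent or received by worker $i$. Put $f_i=x_i-y_i$, and define
$$a_id=I(\Pi_i;x_i\mid\mu,\omega),\qquad b_id=I(\Pi_i;\mu\mid x_i,\omega),\qquad \eta_id=\mathbb E\big\|f_i-\mathbb E[f_i\mid\mu,\omega,\Pi_i]\big\|^2.$$
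By Lemma 1, the pairs $(a_i,b_i)$ satisfy (1), and $\operatorname{avg}_i\eta_i\le\eta$.

Write $f_i=c_ix_i-e_i\mu+\varepsilon_i$, with scalars chosen so that $\mathbb E\langle\varepsilon_i,x_i\rangle=\mathbb E\langle\varepsilon_i,\mu\rangle=0$. Then
$$D_i:=\tfrac1d\mathbb E\|y_i-\mu\|^2=(1-c_i)^2+s(c_i-e_i)^2+\tfrac1d\mathbb E\|\varepsilon_i\|^2.$$
Since $\sum_i\|y_i-\mu\|^2=\|\pi y\|^2+n\|\bar y-\mu\|^2$, we have
$$\operatorname{avg}_iD_i\le\rho+\frac{(1+\sqrt\eta)^2}{n}\le3.\tag{2}$$

By Lemma 1, we may apply Lemma 2 to $(X,V)=(x_i,\mu)$ with transcript $(\omega,\Pi_i)$. The conditional variances are $1$ and $r^2$. With $\tilde c_i=\operatorname{sign}(c_i)(|c_i|-2\sqrt{\eta_i})_+$, this gives
$$\tfrac1d\mathbb E\|\varepsilon_i\|^2\ge\tilde c_i^2N(a_i)+r^2e_i^2N(b_i)-2|c_i|\sqrt{\eta_i}.$$
The square root of $(1-c)^2+s(c-e)^2$ is $\sqrt{1+s}$-Lipschitz in $c$, and $|c_i|\le1+\sqrt{D_i}$. Therefore
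$$Q(a_i,b_i,\tilde c_i,e_i)\le D_i+2(1+\sqrt{D_i})\sqrt{\eta_i}+4\sqrt{(1+s)D_i\eta_i}+4(1+s)\eta_i.$$
By Cauchy–Schwarz and (2), the last three terms average to $O_r(\sqrt\eta)$.

Next, $sd\operatorname{avg}_i(c_i-e_i)=\mathbb E\langle\bar x-\bar y,\mu\rangle$. It follows that
$$|\operatorname{avg}_i(\tilde c_i-e_i)|\le\sqrt{\eta/(ns)}+2\sqrt\eta.$$
Take the multiplier $\lambda\in[0,1]$ that Lemma 3(ii) provides for the pairs $(a_i,b_i)$. Its minimizers are feasible for $\Phi$, so
$$\Phi\le\operatorname{avg}_i\psi_\lambda(a_i,b_i)\le\operatorname{avg}_i\big[Q(a_i,b_i,\tilde c_i,e_i)+2\lambda(\tilde c_i-e_i)\big]\le\operatorname{avg}_iD_i+O_r(\sqrt\eta).$$
Together with (2), this proves (i) and the lower bound in (ii). ∎

### A.2 Upper bound

Constants in $O(\cdot)$ depend only on $r,R_{\min},R_{\max}$. Fix a feasible point with value at most $\min\{1,\Phi+1/n\}$. Then the averages of $c_i^2$, $e_i^2$, $c_i^2N(a_i)$ and $e_i^2N(b_i)$ are $O(1)$. We fix $n$ and let the shard dimension $m$ tend to infinity. Each transfer uses an independent copy of the code of Lemma 4.

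**Rates.** Consider first the ideal execution, in which every receiver obtains the sender's rounded vector. Write $\nu^{(j)}$ for the noises of step $j$. Every vector in this execution is a fixed linear combination of $\mu$, the $z_i$ and these noises. They are independent and rotation invariant, and their squared norms divided by $m$ converge in probability to their nominal variances. The same convergence therefore holds for each linear combination.

The vector $\hat\mu-\mu$ has variance $1/n+2\zeta^2\le3\zeta^2$, and $\mu-r^2x_i$ has variance $r^2$. Using $\sum_ic_i=\sum_ie_i$,
$$\sum_ic_i(U_i-\hat\mu)=\sum_ic_i(z_i+\nu_i^{(3)})+\Big(\sum_ic_i\Big)(\mu-\hat\mu),$$
$$L=\sum_ic_i(U_i-\hat\mu)+\nu^{(5)}-\sum_ie_i\nu_i^{(4)}.$$
Both have variance $O(n+n^2\zeta^2)=O(n^2\zeta^2)$. Hence, with probability tending to one, the following bounds $\Delta$ hold for the errors of the guesses. Lemma 4 with $\delta=\zeta$ gives the corresponding rates.

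| Step | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Delta$ | $5$ | $O(1)$ | $(1+2\zeta)^2$ | $(r+2\zeta)^2$ | $O(n^2\zeta^2)$ | $O(\zeta^2)$ |
| Rate | $O(\zeta)$ | $O(\log n)$ | $a_i+O(\zeta)$ | $b_i+O(\zeta)$ | $O(\log n)$ | $O(\zeta)$ |

Thus the real and ideal executions agree with probability tending to one. In the real execution, every decoded vector lies within a constant multiple of $\sqrt m$ of its guess. So the outputs have fourth moments at most a constant times $m^2$, with a constant independent of $m$. By Cauchy–Schwarz, failures contribute $o(m)$ to all squared errors. In particular, the drift tends to zero.

**Error.** In the ideal execution,
$$\begin{aligned}y_i-\mu={}&\big[(1-c_i)z_i-(c_i-e_i)\mu-c_i\nu_i^{(3)}+e_i\nu_i^{(4)}\big]\\&+\big[e_i(\hat\mu-\mu)+L/n-\mathbf 1_{i=p}\nu^{(5)}\big]+\Big[\nu_i^{(6)}-\mathbf 1_{i=q}\sum_j\nu_j^{(6)}\Big].\end{aligned}$$
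Average the mean squares over workers and coordinates. The first bracket gives at most $\Phi+1/n$, and the second gives $O(\zeta^2)$. The third gives at most $2\zeta$, and it is centered and independent of the other two. Since $\|\pi y\|^2\le\sum_i\|y_i-\mu\|^2$, the contraction is at most $\Phi+O(\zeta)$.

**Budgets.** Choose a constant $C_0$ such that, per coordinate of a shard, steps 1 and 3 carry at most $\sum_ia_i+C_0n\zeta$ bits, and steps 4 and 6 carry at most $\sum_ib_i+C_0n\zeta$ bits. Define probability vectors
$$\phi_p\propto v_p-b_p+C_0\zeta,\qquad \phi'_q\propto u_q-a_q+C_0\zeta,$$
and give the pair $(p,q)$ a fraction $\phi_p\phi'_q$ of the coordinates. Rounding the shard sizes is negligible as $d\to\infty$.

By (1), the two normalizing sums are at least $\sum_ia_i+C_0n\zeta$ and $\sum_ib_i+C_0n\zeta$, respectively. So collecting costs $p$ a download rate of at most $v_p-b_p+C_0\zeta$, and distributing costs $q$ an upload rate of at most $u_q-a_q+C_0\zeta$. Also $\phi_p,\phi'_q=O(1/(n\zeta))$, so steps 2 and 5 cost each worker $O(\zeta^2\log n)=O(\zeta)$.

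After adding its own transfers, each worker exceeds its budgets by at most $O(\zeta)$. Running the protocol on a fraction $R_{\min}/(R_{\min}+O(\zeta))$ of the coordinates restores the budgets and adds $O(\zeta)$ to $\rho$. ∎

**Arbitrary inputs.** Suppose that all budgets equal $R$ and that $x$ is any input with $\|x_i-\bar x\|^2\le d$ for all $i$. Apply a shared uniform rotation, and run the algorithm with $r=1$, $a_i=b_i=R/2$ and $c_i=e_i=1/(1+2N(R/2))$. In the proof, take $\mu=\bar x$. Then $\sum_iz_i=\sum_ic_iz_i=0$, the terms $(c_i-e_i)\mu$ vanish, and $\|z_i\|^2\le(1+o(1))m$ on every shard with probability tending to one. The same bounds hold, with the failure estimate applied to $y_i-\bar x$. For large $d$, we obtain vanishing drift and
$$\mathbb E\|\pi y\|^2\le\Big(\frac2{2^R+1}+O(\zeta)\Big)nd.$$

### A.3 Lemmas

Call a random variable $\Pi$ *rectangular* for $(X,V)$ if its conditional law given $(X,V)=(x,v)$ is $\alpha_t(x)\beta_t(v)\,dt$. Here $dt$ is a finite measure, and $\alpha,\beta$ are jointly measurable with values in $[0,1]$.

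**Lemma 1 (Reduction to two parties).** *In the notation of Section A.1, $(\omega,\Pi_i)$ is rectangular for $(x_i,\mu)$, the pairs $(a_i,b_i)$ satisfy (1), and $\operatorname{avg}_i\eta_i\le\eta$.*

*Proof.* Let $dt$ be the law of $\omega$ times counting measure on the possible values of $\Pi_i$, whose number is bounded. Let $\alpha_t(x)$ indicate that worker $i$, with input $x$ and the incoming messages of $t$, sends the outgoing messages of $t$. Let $\beta_t(\mu)$ be the probability, given $\mu$, that the other workers answer those outgoing messages with those incoming messages. The inputs are independent given $\mu$, so this proves rectangularity.

From now on, condition everything on $\omega$. The messages $\Pi_i$ are determined by $x_i$ and the incoming messages. They are also determined by the other inputs $x_{-i}$ and the outgoing messages. Hence
$$b_id\le H(\Pi_i\mid x_i)\le v_id,\qquad a_id\le I(\Pi_i;x_i\mid x_{-i},\mu)\le u_id.$$

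Shearer's inequality [17] states that, if each of finitely many discrete variables belongs to at least two members of a family of subcollections, the entropies of the subcollections sum to at least twice the joint entropy. Each message belongs to two of the $\Pi_i$. Using also the conditional independence of the inputs,
$$\sum_iH(\Pi_i\mid\mu)\ge2H(\Pi\mid\mu)\ge2\sum_iI(\Pi;x_i\mid\mu)\ge2d\sum_ia_i.$$
The expected total number of bits is therefore at least
$$\sum_iH(\Pi_i\mid x_i)=\sum_i\big[b_id+H(\Pi_i\mid\mu)-a_id\big]\ge d\sum_i(a_i+b_i).$$
This proves (1).

Finally, the event that $\Pi$ takes a given value is an intersection of one condition on each $x_i$, and that condition depends only on $\Pi_i$. Given $(\mu,\Pi)$, the $f_i$ are thus independent, and the law of $f_i$ depends only on $(\mu,\Pi_i)$. Their conditional variances add, so
$$d\sum_i\eta_i\le\mathbb E\Big\|\sum_if_i\Big\|^2=nd\eta.\qquad∎$$

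**Lemma 2 (Quantization noises add).** *Let $X,V\in\mathbb R^d$ have i.i.d. centered jointly Gaussian coordinate pairs with correlation in $(0,1)$. Put $\sigma_X^2=\operatorname{Var}(X_1\mid V_1)$ and $\sigma_V^2=\operatorname{Var}(V_1\mid X_1)$. Let $\Pi$ be rectangular, with*
$$I(\Pi;X\mid V)\le ad,\qquad I(\Pi;V\mid X)\le bd.$$
*Let $f\in\mathbb R^d$ be a square-integrable function of $(X,\Pi)$ with $\mathbb E\|f-\mathbb E[f\mid V,\Pi]\|^2\le\eta d$. Write $f=cX-eV+\varepsilon$, where $\mathbb E\langle\varepsilon,X\rangle=\mathbb E\langle\varepsilon,V\rangle=0$. Then*
$$\tfrac1d\mathbb E\|\varepsilon\|^2\ge(|c|\sigma_X-2\sqrt\eta)_+^2\,N(a)+e^2\sigma_V^2\,N(b)-2|c|\sigma_X\sqrt\eta.$$

For $\eta=0$, the right side is exactly the noise produced by one independent Gaussian quantization on each side.

*Proof.* We may assume $a,b>0$, since the other cases follow by taking limits. Rescale $X$ and $V$ to unit variance. Write their correlation as $e^{-T}$, so that $\sigma_X^2=\sigma_V^2=\sigma^2:=1-e^{-2T}$. Discard the values $t$ for which $\alpha_t$ or $\beta_t$ vanishes almost everywhere.

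*Step 1: an intermediate point.* For $0<\tau<T$, put
$$k=e^{-\tau},\qquad \tilde k=e^{-(T-\tau)},\qquad w=1-k^2,\qquad\tilde w=1-\tilde k^2.$$
Realize $X=kB+\sqrt w\,Z$ and $V=\tilde kB+\sqrt{\tilde w}\,\tilde Z$, with $B,Z,\tilde Z$ independent standard Gaussian vectors. Draw $\Pi$ from $(X,V)$. By rectangularity, $X$ and $V$ are independent given $(B,\Pi)$.

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup, with generator $\Delta-y\cdot\nabla$ and standard Gaussian invariant measure $\gamma$. Put $A_t=P_\tau\alpha_t$ and $\tilde A_t=P_{T-\tau}\beta_t$. Given $B=y$, the density of $\Pi$ is $A_t(y)\tilde A_t(y)$. Moreover,
$$\int A_t(x)\tilde A_t(v)\,dt=1\qquad\text{for all }x,v.\tag{3}$$

These functions are smooth and positive. By Hölder's inequality in the Gaussian kernel, for every $\delta\in(0,1)$ each derivative of $A_t$ in $y$ or $\tau$ is bounded by $A_t^{1-\delta}$ times a polynomial in $\|y\|$. The bound is uniform in $t$ and locally uniform in $\tau>0$, and the same holds for $\tilde A_t$. This justifies the differentiations under the integral below.

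Define $g=\nabla\ln A_\Pi(B)$ and $\tilde g=\nabla\ln\tilde A_\Pi(B)$. Differentiating the Gaussian kernel gives
$$g=\mathbb E[\xi\mid B,\Pi],\quad\xi=\frac kw(X-kB),\qquad \tilde g=\mathbb E[\tilde\xi\mid B,\Pi],\quad\tilde\xi=\frac{\tilde k}{\tilde w}(V-\tilde kB).\tag{4}$$
Let $J(\tau)=\mathbb E\|g\|^2/d$ and $\tilde J(\tau)=\mathbb E\|\tilde g\|^2/d$. Apply $\nabla_x$, $\nabla_v$, $\nabla_x\cdot\nabla_v$ and $\Delta_x$ to (3), and then set $x=v=B$. This gives, respectively,
$$\mathbb E\langle g,B\rangle=\mathbb E\langle\tilde g,B\rangle=\mathbb E\langle g,\tilde g\rangle=0,\qquad \mathbb E\,\Delta\ln A_\Pi(B)=-dJ.\tag{5}$$

*Step 2: from information to noise.* Let
$$\Lambda(\tau)=\iint P_{T-\tau}(A_t\ln A_t)\,\beta_t\,d\gamma\,dt.$$
Its endpoint values satisfy
$$\Lambda(0)-\Lambda(T)=\mathbb E\ln\frac{\alpha_\Pi(X)}{P_T\alpha_\Pi(V)}=I(\Pi;X\mid V)\ln2,$$
and $\Lambda$ is continuous on $[0,T]$ by bounded convergence. For $A=P_\tau\alpha$, the standard semigroup identities [22, §5.5] are
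$$\partial_\tau P_{T-\tau}(A\ln A)=-P_{T-\tau}\big(A\|\nabla\ln A\|^2\big),$$
$$\partial_\tau P_{T-\tau}\big(A\|\nabla\ln A\|^2\big)=-2P_{T-\tau}\big(A\|\nabla^2\ln A\|_F^2+A\|\nabla\ln A\|^2\big).$$
The semigroup is self-adjoint in $L^2(\gamma)$. So the first identity gives $\int_0^TJ\,d\tau\le a\ln2$. The second, combined with $\|M\|_F^2\ge(\operatorname{tr}M)^2/d$, Jensen's inequality and (5), gives
$$-J'\ge2J^2+2J.\tag{6}$$

Suppose first that $J>0$ on $(0,T)$, and define
$$K(\tau)=\frac{k^2}{J}-w=e^{-2\tau}\Big(1+\frac1J\Big)-1.$$
By (4), $J\le k^2/w$, so $K\ge0$. By (6), $K$ is nondecreasing.

The constant $K_0=\sigma^2N(a)$ satisfies $\int_0^Tk^2/(K_0+w)\,d\tau=a\ln2$. By convexity,
$$J=\frac{k^2}{K+w}\ge\frac{k^2}{K_0+w}-\frac{k^2}{(K_0+w)^2}(K-K_0).$$
Integrating shows that the mean of $K$, weighted by $k^2/(K_0+w)^2$, is at least $K_0$. This weight decreases in $\tau$, while $K$ is nondecreasing. Chebyshev's integral inequality therefore gives
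$$\frac1T\int_0^TK\,d\tau\ge\sigma^2N(a).\tag{7}$$
By symmetry, $\tilde K=\tilde k^2/\tilde J-\tilde w$ has mean at least $\sigma^2N(b)$.

If instead $J$ vanishes somewhere, then almost every $\alpha_t$ is constant, because $P_\tau$ is injective. In that case $g=0$ for all $\tau$, and we set $K\equiv K_0$. We treat $\tilde J$ in the same way.

*Step 3: Bessel's inequality.* The conditional mean of $B$ given $(X,V,\Pi)$ is a linear combination of $X$ and $V$. Hence $\mathbb E\langle\varepsilon,B\rangle=0$, and
$$\mathbb E\langle f,B\rangle=(ck-e\tilde k)d,\qquad\mathbb E\langle f,\xi\rangle=ckd,\qquad\mathbb E\langle f,\tilde\xi\rangle=-e\tilde kd.$$
By the conditional independence in Step 1, $\tilde\xi-\tilde g$ is orthogonal to all functions of $(X,\Pi)$. Thus $\mathbb E\langle f,\tilde g\rangle=-e\tilde kd$. Likewise, $\xi-g$ is orthogonal to all functions of $(V,\Pi)$, so
$$|\mathbb E\langle f,\xi-g\rangle|\le\sqrt{\eta d}\,\sqrt{dk^2/w}.$$
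Consequently, $|\mathbb E\langle f,g\rangle|\ge hkd$, where $h(\tau)=(|c|-\sqrt{\eta/w})_+$.

By (5), the vectors $B,g,\tilde g$ are orthogonal in $L^2$. Bessel's inequality yields
$$\tfrac1d\mathbb E\|f\|^2\ge(ck-e\tilde k)^2+h^2(K+w)+e^2(\tilde K+\tilde w).$$
This remains true if $g=0$ or $\tilde g=0$, since then $h=0$ or $e=0$, respectively. On the other hand,
$$\tfrac1d\mathbb E\|f\|^2=(ck-e\tilde k)^2+c^2w+e^2\tilde w+\tfrac1d\mathbb E\|\varepsilon\|^2.$$
Since $(c^2-h^2)w\le2|c|\sqrt{\eta w}\le2|c|\sigma\sqrt\eta$, we obtain, for every $\tau$,
$$\tfrac1d\mathbb E\|\varepsilon\|^2\ge h^2K+e^2\tilde K-2|c|\sigma\sqrt\eta.\tag{8}$$

*Step 4: averaging over $\tau$.* By concavity, $w\ge\sigma^2\tau/T$. So the mean of $h$ over $(0,T)$ is at least $(|c|-2\sqrt\eta/\sigma)_+$. Both $h$ and $K$ are nonnegative and nondecreasing. Chebyshev's and Jensen's inequalities, together with (7), give
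$$\frac1T\int_0^Th^2K\,d\tau\ge(|c|\sigma-2\sqrt\eta)_+^2N(a).$$
Averaging (8) completes the proof. ∎

**Lemma 3 (The Lagrangian).** *Let $\psi_\lambda(a,b)=\min_{c,e}\{Q(a,b,c,e)+2\lambda(c-e)\}$.*

*(i) The function $\psi_\lambda$ is convex on $[0,\infty)^2$, and*
$$\psi_\lambda(a,b)=l^\top\Omega^{-1}l-\frac{\lambda^2}s,\qquad l=\begin{pmatrix}1\\-1-\lambda/s\end{pmatrix},\qquad\Omega=\begin{pmatrix}4^a&-1\\-1&4^b/r^2\end{pmatrix}.$$

*(ii) For any finite list of pairs $(a_i,b_i)$, there is $\lambda\in[0,1]$ whose minimizers satisfy $\sum_ic_i=\sum_ie_i$.*

*Proof.* (i) Work with scalars $x=\mu+z$. Observe $U=x+\nu$ and $W=\mu+\nu'$, with independent Gaussian noises of variances $N(a)$ and $r^2N(b)$. The mean squared error of $cU-eW$ as an estimate of $x-(1+\lambda/s)\mu$ equals $Q+2\lambda(c-e)+\lambda^2/s$. The posterior precision matrix of $(x,\mu)$ is $\Omega$, which gives the formula.

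Let $D$ be the diagonal part of $\Omega$. Along any line in the $(a,b)$-plane, $\Omega'=SD$ and $\Omega''=S^2D$ for a constant diagonal matrix $S$. The second derivative of $l^\top\Omega^{-1}l$ is therefore
$$y^\top(2\Omega^{-1}-D^{-1})y,\qquad y=SD\Omega^{-1}l.$$
The matrix $2D-\Omega$ is $\Omega$ with its off-diagonal signs changed, so it is positive definite. Hence $2\Omega^{-1}\succeq D^{-1}$, which proves convexity.

(ii) The minimizer is unique and continuous in $\lambda$. With $\kappa=s(c-e)+\lambda$, it satisfies
$$c=(1-4^{-a})(1-\kappa),\qquad e=(4^b-1)\kappa/r^2.$$
At $\lambda=0$, the inequality $c<e$ would give $\kappa<0$ and then $c\ge0\ge e$. So $c\ge e$. At $\lambda=1$, the inequality $c>e$ would give $\kappa>1$ and then $c\le0\le e$. So $c\le e$. The intermediate value theorem applied to $\sum_i(c_i-e_i)$ concludes. ∎

The last lemma is Wyner–Ziv coding [25] with a Poisson codebook; see [26] for related uses of Poisson processes.

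**Lemma 4 (Transfer).** *Fix $\theta,\Delta,\delta>0$. For large $m$, there is a code with shared randomness and at most $m(\frac12\log_2(1+\Delta/\theta)+\delta)$ bits that has the following properties.*

1. *A sender holding $x\in\mathbb R^m$ obtains $U=x+\nu$. The law of $\nu$ is rotation invariant and does not depend on $x$. Moreover, $\mathbb E\|\nu\|^4\le m^2\theta^2$ and $\|\nu\|^2/m\to\theta$ in probability.*
2. *A receiver holding a guess $x'$ outputs a point within distance $\sqrt{2^\delta m(\Delta+\theta)}$ of $x'$. This point equals $U$ with probability $1-o(1)$, uniformly over $\|x-x'\|^2\le m\Delta$.*

*Proof.* Share a homogeneous Poisson process on $\mathbb R^m$ with one expected point per ball of radius $\sqrt{m\theta}$. Give its points independent uniform labels of the largest allowed length. The sender lets $U$ be the point nearest to $x$ and sends its label. Then $(\|\nu\|/\sqrt{m\theta})^m$ is a standard exponential variable. This gives the first property, since $\Gamma(1+4/m)\le1$ for $m\ge4$.

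The receiver outputs the unique point with that label in the stated ball, or $x'$ if there is no unique such point. By rotation invariance, $\langle\nu,x-x'\rangle/m\to0$ in probability, so $U$ lies in the ball with probability $1-o(1)$. Given $U$, the other points form a Poisson process of no larger intensity. The expected number of them that lie in the ball and carry the same label is at most $2^{1-m\delta/2}$. ∎

## B Proof of Proposition 3

For given $(a,b)$, put $S=N(a)+r^2N(b)$. Then $\min_cQ(a,b,c,c)=S/(1+S)$, read as $1$ if $S=\infty$.

**(i)** The case $R=0$ is immediate, so let $R>0$. Take any feasible point, with average rates $\bar a,\bar b$, so that $\bar a+\bar b\le R$. Choose $\lambda$ by Lemma 3(ii) for the single pair $(\bar a,\bar b)$. Using $\sum_ic_i=\sum_ie_i$ and convexity,
$$\operatorname{avg}_iQ(a_i,b_i,c_i,e_i)\ge\operatorname{avg}_i\psi_\lambda(a_i,b_i)\ge\psi_\lambda(\bar a,\bar b)=\min_cQ(\bar a,\bar b,c,c).$$
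A symmetric choice is therefore optimal, and it remains to minimize $S$ subject to $a+b=R$. This constraint is equivalent to
$$\big(N(a)-N(R)\big)\big(N(b)-N(R)\big)=4^RN(R)^2,$$
with both factors positive. By the arithmetic–geometric mean inequality, the minimum of $S$ is $(1+r^2+2r2^R)N(R)$. At this value,
$$\frac1{1+S}=\frac{4^R-1}{(2^R+r)^2}.$$

**(ii)** Let $\varphi(A,B)=(A+B-2)/(AB-1)$, with $\varphi(1,1)=1$. This function is continuous on $[1,\infty)^2$. Lemma 3(i) with $\lambda=0$ gives $Q\ge\varphi(4^a,4^b/r^2)$. The best choice with $c=e$ gives $Q\le\varphi(4^a,4^b)$. So, as $r\to1$, $\Phi$ tends to the minimum of $\operatorname{avg}_i\varphi(4^{a_i},4^{b_i})$ under (1).

Replacing $a_i$ and $b_i$ by their mean preserves feasibility and does not increase $\varphi$. We must therefore minimize $\operatorname{avg}_i2/(4^{a_i}+1)$ subject to $0\le a_i\le R_i$ and $\sum_ia_i\le\frac12\sum_iR_i$. The summand is convex and decreasing on $[0,\infty)$, so $a_i=\min\{R_i,\ell\}$ is optimal. ∎

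## C Proof of Proposition 1

Condition on the matching and consider a pair $(1,2)$. Its inputs have correlation $r^2$ and conditional variances $1+r^2$. Put $\theta=(1+r^2)N(R)$.

The transcript is rectangular for $(x_1,x_2)$, and both information costs are at most $Rd$. The vector $f_2$ is a function of $x_2$ and the transcript, and $\mathbb E\|f_1+f_2\|^2=o(d)$. So Lemma 2 applies to $f_1=cx_1-ex_2+\varepsilon$ with $\eta=o(1)$. We may assume that the error, and hence $c$, is bounded. Then
$$\tfrac1d\mathbb E\Big\|\frac{x_1-x_2}2-f_1\Big\|^2\ge(\tfrac12-c)^2+(\tfrac12-e)^2+(c^2+e^2)\theta-o(1)\ge\frac{\theta}{2(1+\theta)}-o(1).$$
Up to $o(1)$, the left side equals $\frac1d\mathbb E\|(y_1-y_2)/2\|^2$, while $(x_1-x_2)/2$ has variance $\frac12$. The pair thus removes at most a fraction
$$\frac1{1+\theta}=\frac{4^R-1}{4^R+r^2}$$
of its disagreement.

To attain this fraction, each worker transfers its input with noise slightly larger than $\theta$, and the receiver uses $r^2$ times its own input as the guess. They then set $f_1=-f_2=(U_1-U_2)/(2(1+\theta))$. Decoding failures are negligible, as in Section A.2.

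Disagreement within pairs accounts for $nd/2$ of the total $(n-1)d$, and the rest is unchanged up to $o(d)$. This gives the formula. ∎

## D Proof of Proposition 4

Reveal $\mu$ to all workers and condition on $(\mu,\omega)$ throughout. The inputs are then independent, and $\pi x$ is independent of $\bar x$. Put $I_0=H(\Pi\mid\bar x)=I(\Pi;\pi x\mid\bar x)$. As in Lemma 1, the expected number of bits is at least
$$\sum_iH(\Pi_i\mid x_i)=\sum_i\big[I(\Pi_i;\bar x\mid x_i)+H(\Pi_i\mid\bar x)-I(\Pi_i;x_i\mid\bar x)\big].\tag{9}$$

Given $x_i$, each coordinate of $\bar x$ has variance $(n-1)/n^2$. Gaussian maximum entropy and Jensen's inequality show that the first terms in (9) sum to at least $\frac{nd}2\log_2(1/\delta)$. By Shearer's inequality, the second terms sum to at least $2I_0$.

For the third terms, we use the entropic Brascamp–Lieb inequality [27]. It states that, if orthogonal projections $P_i$ satisfy $\kappa\sum_iP_i=I$, then every law $\nu$ satisfies
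$$\kappa\sum_i\mathrm{KL}(P_i\nu\,\|\,P_i\gamma)\le\mathrm{KL}(\nu\,\|\,\gamma),$$
where $\gamma$ is the standard Gaussian measure. On the disagreement subspace, the projections that record $x_i-\bar x$ satisfy this condition with $\kappa=(n-1)/n$. Apply the inequality to the law of $\pi x$ given $(\Pi,\bar x)$. It gives
$$\sum_iI(\Pi_i;x_i\mid\bar x)\le\frac n{n-1}I_0.$$
Therefore (9) is at least $\frac{nd}2\log_2(1/\delta)+\frac{n-2}{n-1}I_0$.

It remains to bound $I_0$. Put $E_j=\mathbb E\|x_j-\mathbb E[x_j\mid\Pi]\|^2$. The inputs are independent given $\Pi$, so
$$\mathbb E\|y_i-\bar x\|^2\ge n^{-2}\sum_{j\ne i}E_j.$$
Averaging over $i$ gives $\sum_jE_j\le n\delta d$. Hence $\pi x$ can be estimated from $\Pi$ with mean squared error $(1-\frac1n)\sum_jE_j\le(n-1)\delta d$. Gaussian maximum entropy now gives
$$I_0\ge I(\Pi;\pi x)\ge\frac{(n-1)d}2\log_2(1/\delta),$$
and the lower bound follows.

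For the upper bound, subtract $\mu$ and use a star, as in [14]. Each leaf transfers its input to the center with noise $\delta/2$. The center transfers to each leaf the sum of its own input and the other leaves' rounded inputs, with noise $(n-1)\delta/2$. All guesses are zero. Each worker adds its own input to what it has received and divides by $n$.

In the ideal execution, the error per coordinate is strictly below $\delta(n-1)/n^2$. Up to an arbitrarily small overhead, the rate per leaf is at most
$$\tfrac12\log_2(1+2/\delta)+\tfrac12\log_2(2+2/\delta)<\log_2(1/\delta)+2.$$
The strict inequalities absorb the overhead and the decoding failures for large $d$. ∎
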